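# Cross-Validation Inside the Bootstrap Gives Decision Tree Bandits Linear Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

TreeBootstrap is a contextual bandit algorithm that avoids tuning by combining two devices: the bootstrap decides how much to explore, and cross-validation decides how much to prune. We show that the two devices conflict. With one continuous context variable and at least four folds, cross-validation on a bootstrap resample fails to remove noise from the tree, at every noise level. Regret is then almost surely linear whenever the best action is unique and not certain to succeed. The number four is sharp for the failure of pruning, and for three folds we find the exact noise level at which it begins. We also prove linear regret in every dimension for test-sample pruning, when the best action succeeds about half of the time.

## 1 INTRODUCTION

A recommendation system that learns online must choose a model and a level of exploration before it has seen any data. Methods that make both choices automatically are therefore attractive. TreeBootstrap (Elmachtoub et al., 2017) is such a method. In each round it resamples the history of each action, fits a CART tree to the resample, and plays the action whose tree predicts the highest reward. The tree is pruned by cross-validation, and is meant to act as a draw from a posterior distribution.

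This design cross-validates a dataset that contains copies. A held-out observation often has a twin in the training folds, and a tree is rewarded for memorizing that twin. We ask what this does to the bandit algorithm in the long run. Our answer has three parts.

1. *The sampled tree does not concentrate.* With a scalar continuous context and four or more folds, a tree fitted to $n$ noisy observations has order $n$ leaves. It predicts exactly 0 on a fixed fraction of contexts and exactly 1 on another.

2. *Regret is linear on almost every run.* This holds on every instance with a bounded context density and a unique best action that sometimes fails. The context may even be irrelevant to the rewards.

3. *There is a threshold in the number of folds.* With $V\ge3$ folds and constant success probability $p$, pruning fails when $|2p-1|<e^{1-1/V}-1$. The one-standard-error rule succeeds when the inequality is reversed. The first case covers every $p$ exactly when $V\geq4$.

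These results concern the complete procedure: greedy splitting, cost-complexity pruning, cross-validation and refitting. The regret bound also accounts for the algorithm choosing its own data. In higher dimensions we prove a narrower result, for pruning with a single test sample.

## 2 LITERATURE REVIEW

The related work falls into two groups: (i) the regret of bootstrap exploration and (ii) model selection within resamples.

Bootstrapping was proposed as a substitute for Thompson sampling by Eckles and Kaptein (2014), Osband and Van Roy (2015), and Tang et al. (2015). Elmachtoub et al. (2017) combined it with pruned trees and compared it with Thompson sampling in the context-free case. The closest lower bounds are also context-free. Vaswani et al. (2018) prove expected regret $\Omega(T^{1-\gamma})$ for every $\gamma>0$ when a fixed number of pseudo-observations is used, and recover sublinear regret by forced exploration. Kveton et al. (2019) prove linear expected regret without pseudo-observations. Both lower bounds come from runs on which the best action starts unluckily. Our failure occurs with probability one and survives any forced exploration of density zero. Deng et al. (2026) bound the regret of Thompson sampling with Bayesian forests, and note that the earlier tree heuristics lack regret bounds. We know of no earlier regret analysis of TreeBootstrap with contexts.

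The observation that copies bias model selection is not ours. Coram (2006) met it when bagging CART, and mentions the remedy of keeping repeated points together. Binder and Schumacher (2008) and Janitza et al. (2016) document the bias in other models. Petersen et al. (2007) advocate cross-validating outside the bootstrap. Calculations of the overlap between a sample and its resample go back to Efron (1983). Theory for pruned CART, in contrast, typically uses an independent test sample (Gey, 2009) or a prescribed penalty (Klusowski, 2020). Our contribution is to prove that the bias persists asymptotically, to locate its threshold, and to derive its effect on regret.

Two of our tools have classical roots. Lemma 6 is a quantitative form of the boundary-point property of tree splits (Fayyad and Irani, 1992). Lemma 5 uses sample compression (Littlestone and Warmuth, 1986).

## 3 PROBLEM FORMULATION

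There are $K\ge2$ actions. The vectors $(x_t,r_{t,1},\dots,r_{t,K})$ are i.i.d. over rounds $t$. The context $x_t\in[0,1]^M$ has a law $P$ with a bounded density. The reward $r_{t,a}\in\{0,1\}$ has conditional mean $p(a,x_t)$, where $p$ need only be measurable. The algorithm sees $x_t$, plays $a_t$, and observes $r_{t,a_t}$. Its cumulative regret is

$$R(T)=\sum_{t=1}^T\Big(\max_a p(a,x_t)-p(a_t,x_t)\Big).$$

We assume that the best action is unique for $P$-almost every context. A *mistake* is a round in which another action is played.

## 4 PRELIMINARIES

### 4.1 DECISION TREES

We use the classification trees of Breiman et al. (1984), grown until every leaf is pure. A distinct observation in a training sample is a *site*. Its *label* is its reward, and its *weight* is its number of copies.

Each impure node is cut at the midpoint between two consecutive sites, so as to maximize the decrease in Gini impurity. Ties go to the leftmost cut. The *score* of a leaf is its weighted proportion of successes, and its *class* is its weighted majority label (0 in a tie). A *$y$-leaf* is a leaf whose sites all have label $y$.

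For $\lambda\in[0,\infty]$, let $\theta(\lambda)$ be the smallest pruned subtree minimizing

$$\text{misclassified weight}+\lambda\cdot\text{number of leaves}.$$

These subtrees are nested (Breiman et al., 1984, Chapter 10), so $m$ sites yield at most $m$ of them. The tree $\theta(\infty)$ is the root. When $M=1$, the unpruned tree $\theta(0)$ is the nearest-neighbor rule.

### 4.2 CROSS-VALIDATION ON A RESAMPLE

Given $n$ observations, draw $n$ times from them with replacement. Divide the draws at random into a fixed number $V$ of folds, of sizes $n_v\in\{\lfloor n/V\rfloor,\lceil n/V\rceil\}$. Grow a tree on the folds other than $v$, prune it with penalty $\mu$, and let $e_v(\mu)$ count its errors on fold $v$. Set

$$\mathrm{CV}(\lambda)=\sum_{v=1}^V e_v(\mu_v).$$

Breiman et al. penalize the error rate, which gives the *fold penalties* $\mu_v=\lambda(n-n_v)/n$. Our results also cover the *unscaled* convention $\mu_v=\lambda$. Unless stated otherwise, we require only that the selected penalty satisfy

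$$\mathrm{CV}(\hat\lambda)\le \mathrm{CV}(0)+\sqrt n. \tag{1}$$

Minimizing CV over any candidate set containing 0 satisfies (1). So does the *one-standard-error rule*, which takes the largest candidate whose CV is within $\sqrt{\mathrm{CV}^*(1-\mathrm{CV}^*/n)}$ of the minimum $\mathrm{CV}^*$. The *sampled tree* is $\theta(\hat\lambda)$, grown on the whole resample.

### 4.3 TREEBOOTSTRAP

In each round, TreeBootstrap builds a fresh sampled tree from the history of each action. It plays the action with the highest score at $x_t$, and we break ties uniformly at random. Actions with fewer than $V$ observations may be given any score in $[0,1]$.

We also allow *forced rounds*, designated on the basis of the past, in which any rule may be used. We assume that almost surely only $o(T)$ of the first $T$ rounds are forced. This covers the start-up phase in the experiments of Elmachtoub et al., which repeats each action until it succeeds.

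## 5 THE FAILURE OF PRUNING

### 5.1 WHAT CROSS-VALIDATION REWARDS

Write

$$\kappa=1-\frac1V,\qquad \rho=e^{-\kappa},\qquad \omega=\frac{\rho}{1-\rho}=\frac1{e^\kappa-1}.$$

An observation is absent from a given training sample with probability about $\rho$. There are thus about $\omega$ unseen observations for each training site.

Suppose that pruning causes one training site to be misclassified. The tree then loses that site's held-out copies, of which there are $1/V$ on average. At best it gains the held-out copies of the unseen observations nearest to the site, of which there are $\omega/V$. Pruning therefore looks harmful whenever $\omega<1$, even if it removes pure noise. This condition reads $1-1/V>\ln 2$, or $V\ge4$.

Making this precise requires care, because the misclassified sites are chosen by the data and the final tree is different from the fold trees.

**Theorem 1.** *Let $M=1$ and $V\ge4$. Take $n$ i.i.d. observations with context law $P$ and success probability $p(x)$, where $P(0<p(x)<1)>0$. There is $c>0$ such that, for large $n$, the following hold with probability at least $1-e^{-cn}$.*

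*(a) The sampled tree has at least $cn$ leaves.*

*(b) Its score is 0 on a set of $P$-measure at least $c$, and 1 on another such set.*

*(c) Under the unscaled convention, it is not pruned at all.*

In case (c), the nearest-neighbor limit (Devroye et al., 1996, Chapter 5) shows that the score at a new context $x$ is asymptotically Bernoulli$(p(x))$. The method samples a reward where it was meant to sample a mean. Given large independent samples for two actions with gap $\Delta$, it prefers the worse action with probability tending to $(1-\Delta)/2$.

### 5.2 LINEAR REGRET

Theorem 1 does not apply directly to a bandit, whose histories depend on its earlier scores. However, a run with few mistakes has histories close to those of the optimal policy. An exponential failure probability lets us treat all such histories at once.

**Theorem 2.** *Let $M=1$ and $V\ge4$, and suppose that $P(\max_a p(a,x)<1)>0$. Then there is a constant $c>0$ such that TreeBootstrap satisfies*

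$$\liminf_{T\to\infty}\frac{R(T)}{T}\ge c\qquad\text{almost surely.}$$

For comparison, take actions with constant success probabilities in $(0,1)$, no context, and one initial success each. An action whose history stopped growing would score 1 with a fixed positive probability in every round. Hence every action is played infinitely often, the bootstrap means concentrate, and $R(T)=o(T)$ almost surely. By Theorem 2, supplying one irrelevant uniform variable makes the regret almost surely linear.

### 5.3 THE NUMBER OF FOLDS

For constant $p$, the correct tree is a single leaf. The next result shows when it is found, and confirms that shared copies cause the failure.

**Theorem 3.** *Take $n$ i.i.d. observations with uniform contexts on $[0,1]$ and constant $p\in(0,1)$. Use the one-standard-error rule, with candidates including $0$ and $\infty$. The following hold with probability tending to one.*

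*(a) If $V\ge3$ and $|2p-1|<e^\kappa-1$, the sampled tree has at least $cn$ leaves, for some $c>0$.*

*(b) If $V\ge2$ and $|2p-1|>e^\kappa-1$, it has one leaf.*

*(c) Suppose instead that each observation is sent to a uniformly random fold together with all of its copies. Then the tree has one leaf for every $V\ge2$ and $p\neq1/2$.*

For $V=2,3,4$, the threshold $e^\kappa-1$ is about $0.649$, $0.948$ and $1.117$. Thus Theorem 1 is false for two and three folds. For three folds, the transition is at $\min(p,1-p)\approx0.026$.

### 5.4 HIGHER DIMENSIONS

Breiman et al. also describe *test-sample pruning*. Here we hold out the first of $V\ge2$ folds and grow a tree on the rest. We prune it with a penalty satisfying $e_1(\hat\mu)\le e_1(0)+\sqrt n$, and do not refit.

For this method the splitting criterion is immaterial. A *midpoint tree* is any tree in which each cut is axis-parallel and lies halfway between two consecutive coordinate values of the node's sites.

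**Theorem 4.** *For every $M$ there is $\delta>0$ with the following property. Let the context density on $[0,1]^M$ be bounded above and away from zero. Suppose that action 1 is best everywhere and $|2p(1,x)-1|\le\delta$. Run TreeBootstrap with test-sample pruning and any rule that grows midpoint trees to purity. Then $\liminf R(T)/T\ge c$ almost surely, for some $c>0$.*

The other actions may be far worse than action 1.

## 6 CONCLUSION

The two devices that free TreeBootstrap from tuning can together prevent it from learning. Keeping the copies of an observation in one fold repairs the pruning in the setting of Theorem 3, although we prove no regret bound for that repair.

Our results are asymptotic, and the constants from the proofs are very small. They do not cover implementations with a minimum leaf size or a floor on the penalty. Nor do they cover finitely many contexts, as in the simulated advertising data of Elmachtoub et al. Extending Theorem 2, with its refitting step, to $M\ge2$ remains open.

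---

# Supplementary Materials

Lemmas are stated where they are needed and proved in Section E. We write $H$ for the binary entropy in nats. For $\alpha\le1/2$, an $n$-element set has at most $e^{H(\alpha)n}$ subsets of size at most $\alpha n$.

## A Proof of Theorem 1

**The Poisson model.** Let $Q$ be a law for one observation $(X,Y)$. Let the observations form a Poisson process of intensity $nQ$. Give each an independent Poisson$(1/V)$ number of copies in each fold.

Conditioned on having $n$ observations and $n_v$ copies in each fold $v$, this is exactly the procedure of Section 4.2 on i.i.d. data. The conditioning event has probability of order $n^{-(V+1)/2}$. Failure probabilities therefore transfer to the real procedure at a polynomial cost.

Fix a fold. Its training sites have intensity $n(1-\rho)Q$. Their weights are Poisson$(\kappa)$ conditioned to be positive, and are independent of positions and labels. Independently of this training sample:

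- each site $j$ has $U_j\sim\text{Poisson}(1/V)$ held-out copies;
- the unseen observations have intensity $n\rho Q$, and each has Poisson$(1/V)$ held-out copies.

The sites and weights of the whole resample have the same description, with $\kappa$ replaced by 1. In either case there are between $n/3$ and $n$ sites, except with exponentially small probability.

**Step laws.** Call $Q$ a *step law* if $[0,1]$ is a finite union of intervals, called *blocks*, on each of which the context density is a positive constant and $p$ is constant. Fix $\eta>0$ and assume that the Bayes error $E_Q\min(p,1-p)$ is at least $2\eta$. The blocks with $\eta\le p\le1-\eta$ then have total mass at least $\eta$.

We write *w.o.p.* for "with probability at least $1-e^{-cn}$ for all $n\ge n_0$." In Lemmas 1–3, which concern the Poisson model for a step law, constants $c>0$ depend only on $V$, $\eta$ and any stated tolerance. Only $n_0$ may depend on the blocks.

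Let $F_v(\mu)$ be the set of training sites misclassified by the tree of fold $v$ at penalty $\mu$. For a site $(x_j,y_j)$, put $\pi_j=Q(Y=y_j\mid X=x_j)$.

**Lemma 1.** *For each $\varepsilon>0$, w.o.p., for all $v$ and $\mu$,*

$$\Big|V\big(e_v(\mu)-e_v(0)\big)-\sum_{j\in F_v(\mu)}\big(1+\omega(2\pi_j-1)\big)\Big|\le\varepsilon n.$$

**Lemma 2.** *There is $c_1>0$ such that, w.o.p., $|F_v(\mu)|\ge c_1n$ for all $v$ and all $\mu\ge1/2$.*

**Lemma 3.** *If $\lambda<1/2$, then $\theta(\lambda)=\theta(0)$ on every sample. There is $c_2>0$ such that, w.o.p., whenever $2\lambda\le1.55$, the tree $\theta(\lambda)$ on the whole resample has at least $c_2n$ 0-leaves and $c_2n$ 1-leaves.*

The next lemma converts numbers of leaves into probability mass.

**Lemma 4.** *Let $x_1,\dots,x_t$ be i.i.d. from $P$ on $[0,1]$, let $A$ be measurable, and let $\alpha>0$. There is $\gamma>0$ such that, for large $t$, the following holds with probability at least $1-e^{-\gamma t}$. Every union $C$ of at least $\alpha t$ Voronoi cells with centers in $A$ has $P(C\cap A)\ge\gamma$.*

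Call a fit *$c$-overgrown* if all its selected fold penalties are below $1/2$ and its sampled tree has at least $cn$ 0-leaves and $cn$ 1-leaves.

**Proposition 1.** *Let $V\ge3$, and let $Q$ be a step law as above with $\omega|2p-1|\le1-\beta$ everywhere, where $\beta>0$. There is $c=c(V,\eta,\beta)>0$ such that, for large $n$, the fit to $n$ i.i.d. observations is $c$-overgrown with probability at least $1-e^{-cn}$.*

*Proof.* Every summand in Lemma 1 is at least $\beta$. Take $\varepsilon=\beta c_1/(2V)$. If any fold penalty of $\lambda$ is at least $1/2$, Lemmas 1 and 2 give

$$V\big(\mathrm{CV}(\lambda)-\mathrm{CV}(0)\big)\ge\beta c_1n-V\varepsilon n=\beta c_1n/2.$$

For large $n$ this contradicts (1). Hence every selected fold penalty is below $1/2$. Since $n/(n-n_v)\to1/\kappa\le3/2$, we have $2\hat\lambda\le1.55$ for large $n$, and Lemma 3 applies. ∎

We now pass to general laws, and allow some contamination for use in Theorem 2. Densities on $[0,1]\times\{0,1\}$ are taken with respect to Lebesgue measure times counting measure.

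**Proposition 2.** *Let $V\ge4$ and $B\ge1$, and let $g$ be a bounded density with positive Bayes error. There are $c,\varepsilon_0\in(0,1)$ with the following property for large $n$. Take $n$ independent observations, of which at most $\varepsilon_0n$ have arbitrary densities bounded by $B$ and the rest have density $g$. Then the fit is $c$-overgrown with probability at least $1-e^{-cn}$.*

*Proof.* Let $0<\varepsilon<1/2$. Let $\bar g$ be the average of $g$ in $x$ over the dyadic intervals of some level. Then $q=(1-\varepsilon)\bar g+\varepsilon/2$ is the density of a step law.

By concavity of the minimum, its Bayes error $\int\min(q(x,0),q(x,1))\,dx$ is at least half that of $g$. Proposition 1 applies with $\beta=1-\omega>0$. Its constant $c'$ depends on neither $\varepsilon$ nor the dyadic level.

As the level increases, $\bar g\to g$ almost everywhere. Bounded convergence gives $\lim\int g^2/q\le1/(1-\varepsilon)$, so we can fix a level with $\int g^2/q\le1+2\varepsilon$. Any density $h\le B$ has $\int h^2/q\le2B/\varepsilon$.

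With at most $\varepsilon n$ exceptional observations, the Cauchy–Schwarz inequality under $q^{\otimes n}$ bounds the failure probability by

$$e^{-c'n/2}\,(1+2\varepsilon)^{n/2}\,(2B/\varepsilon)^{\varepsilon n/2}.$$

For small enough $\varepsilon$ this is at most $e^{-c'n/4}$. ∎

To prove Theorem 1, apply Proposition 2 without contamination. This gives (a). Each leaf contains the Voronoi cell of one of its sites, taken among all $n$ contexts. Lemma 4 with $A=[0,1]$ therefore gives (b). Under the unscaled convention $\hat\lambda<1/2$, and Lemma 3 gives (c). ∎

## B Proof of Theorem 2

Let $N_t$ count the mistakes up to round $t$. We first find $\varepsilon,\gamma>0$ such that almost surely, for all large $t$ with round $t+1$ unforced,

$$N_t\le\varepsilon t\quad\Longrightarrow\quad \Pr(\text{mistake in round }t+1\mid\text{past})\ge\gamma. \tag{2}$$

A unique best action has positive success probability. By hypothesis, then, some action $a$ is best on a set $A$ with $P(x\in A,\ 0<p(a,x)<1)>0$. Let $g$ be the density of $(x_s,r_{s,a})$ given $x_s\in A$. Let $B\geq1$ bound the density given $x_s\notin A$, if that event has positive probability. Take $c$ and $\varepsilon_0$ from Proposition 2, and put $b=P(A)/4$. Choose $\varepsilon>0$ with

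$$\varepsilon\le b\min(\varepsilon_0,c/2),\qquad H(\varepsilon)<cb.$$

Let $S=\{s\le t:x_s\in A\}$. For $E\subseteq\{1,\dots,t\}$, define the dataset

$$D_E=\{(x_s,r_{s,a}):s\in S\triangle E\}.$$

If $N_t\le\varepsilon t$, the history of action $a$ equals $D_E$ for some $|E|\le\varepsilon t$.

Almost surely $|S|\ge2bt$ for large $t$. Condition on such an $S$, and fix $E$ with $|E|\le\varepsilon t$. Then $D_E$ consists of $n\ge bt$ independent observations and satisfies the hypothesis of Proposition 2.

Let $\phi(D)$ be the probability, over resampling and folds, that the fit to $D$ is not $c$-overgrown. Markov's inequality and a union bound give

$$\Pr\big(\phi(D_E)>1/2\text{ for some }|E|\le\varepsilon t\ \big|\ S\big)\le2e^{(H(\varepsilon)-cb)t}.$$

This is summable in $t$. Almost surely, for large $t$ with $N_t\le\varepsilon t$, the next tree of action $a$ thus has at least $cbt$ 0-leaves with conditional probability at least $1/2$.

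At most $\varepsilon t\le cbt/2$ of its sites lie outside $A$. So these leaves contain at least $cbt/2$ Voronoi cells of $x_1,\dots,x_t$ with centers in $A$. By Lemma 4 and the Borel–Cantelli lemma, they eventually cover a subset of $A$ of mass at least some $\gamma'>0$.

On that subset, action $a$ is best and has score 0. It is then either beaten or tied with every other action, so it is played with probability at most $1/2$. This proves (2) with $\gamma=\gamma'/4$.

**From (2) to regret.** Let (2) hold from time $t_0$ onward. Given $T$, let $s$ be the last time in $[t_0,T]$ with $N_s>\varepsilon s$, or $s=t_0$ if there is none. By Azuma's inequality, almost surely $N_t$ differs from the sum of the conditional mistake probabilities by $o(T)$, uniformly in $t\le T$. Discarding the forced rounds,

$$N_T\ge\varepsilon(s-t_0)+\gamma(T-s-1)-o(T)\ge\zeta T-o(T),\qquad\zeta=\min(\varepsilon,\gamma).$$

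Choose $\Delta>0$ so that the gap between the two best actions is below $\Delta$ with probability less than $\zeta/2$. The strong law gives $\liminf R(T)/T\ge\zeta\Delta/2$. ∎

## C Proof of Theorem 3

Part (a) is Proposition 1 with $\beta=1-\omega|2p-1|$.

For (b), assume $p<1/2$; the other case follows by exchanging the labels in the argument. Work in the Poisson model and fix a fold with $m\le n$ training sites. After scaling by $n(1-\rho)$, the sites are the partial sums of i.i.d. unit exponentials $E_1,E_2,\dots$. The sequence of labels and weights is independent of these exponentials.

For a tree in the pruning sequence, let $G$ be the set of sites in its leaves of class 1. Let $L$ be the scaled length of those leaves. Let $Z$ be its number of held-out errors minus that of the constant rule 0. For small $u>0$, the description of held-out copies in Section A gives

$$E\big[e^{-uZ}\mid\text{training sample}\big]\le\exp\Big(\frac{e^u-1}{V}|G|-\alpha L\Big). \tag{3}$$

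Here, with independent $U\sim\text{Poisson}(1/V)$ and $Y\sim\text{Bernoulli}(p)$,

$$\alpha=\omega\big(1-Ee^{-uU(1-2Y)}\big)=\frac{\omega(1-2p)}{V}\,u+O(u^2).$$

Since $\omega(1-2p)>1$, we can fix $u>0$ with $\log(1+\alpha)\ge(e^u-1)/V$.

Fix $m$ and a position in the pruning sequence. Then $G$ is a function of the first $m$ labels and weights. When the number of sites is $m$,

$$L\ge\sum_{j\in G,\ j<m}\frac{E_j+E_{j+1}}2=\sum_i b_iE_i,\qquad b_i\in[0,1],\quad\sum_ib_i\ge|G|-1.$$

We have $Ee^{-\alpha b_iE_i}=(1+\alpha b_i)^{-1}\le(1+\alpha)^{-b_i}$. By (3), the expectation of $e^{-uZ}$ on the event of $m$ sites is at most $1+\alpha$.

The probability that $m\le n$ and some tree has $Z<-n^{1/4}$ is therefore at most $n^2(1+\alpha)e^{-un^{1/4}}$. This survives the polynomial cost of conditioning.

With probability tending to one, every fold's root has class 0 and $\mathrm{CV}(\infty)=(p+o(1))n$. Hence $\mathrm{CV}(\infty)-Vn^{1/4}\le\mathrm{CV}^*\le\mathrm{CV}(\infty)$. The standard error has order $\sqrt n$, so the rule selects $\hat\lambda=\infty$.

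For (c), modify the Poisson model so that each observation has Poisson$(1)$ copies and one random fold. Conditioning on $n$ observations and $n$ copies again has polynomial cost. Training sites now have no held-out copies, so the term in $|G|$ disappears from (3). For $p<1/2$ and small $u$, the remaining exponent is nonpositive. Thus $Ee^{-uZ}\le1$, and we conclude as before. ∎

## D Proof of Theorem 4

In several dimensions a tree might hide noisy sites in very thin leaves. The following lemma excludes this for all midpoint trees at once.

**Lemma 5.** *Let $x_1,\dots,x_t$ be i.i.d. on $[0,1]^M$ with density at most $B$, and let $\alpha>0$. There is $v_0>0$ such that the following holds with probability at least $1-e^{-t}$. In every midpoint tree on every subset of these points, any set of leaves containing at least $\alpha t$ sites has volume at least $v_0$.*

We first consider i.i.d. data from action 1 in the Poisson model. We claim that, w.o.p., the selected tree has at least $\delta n$ sites in 0-leaves.

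Let a pruned tree misclassify the set $F$ of training sites. Changing the class at an unseen observation changes its error probability by at most $\delta$. Hence the conditional mean of $V(e_1(\mu)-e_1(0))$ is at least $|F|-\delta n$. Apply Chernoff's bound to the at most $n$ pruned trees, as in Lemma 1. W.o.p., every tree with $|F|>2\delta n$ has $e_1(\mu)-e_1(0)\ge\delta n/(2V)>\sqrt n$. The selected tree therefore has $|F|\le2\delta n$.

Suppose that it has fewer than $\delta n$ sites in 0-leaves. Let $W$ be the set of sites in its impure leaves of class 0. There are $j\le2\delta n$ such leaves, and $W$ differs from the set of sites with label 0 in at most $3\delta n$ elements.

Any $j\ge1$ leaves of a tree can be separated from one another using $j-1$ of its cuts. Each can then be carved out with at most $2M$ further cuts. Drop the cuts that have no site on one side. Then $W$ is a union of leaves of a tree with $k\le k_0=2(2M+1)\delta n$ cuts.

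Given the positions of the sites, such a tree's partition of them is determined by its shape, its cut coordinates and its leaf sizes. The number of label vectors compatible with our supposition is thus at most

$$e^{H(3\delta)n}\sum_{k\le k_0}(4M)^k\binom nk2^{k+1}.$$

For $\delta\le1/3$ small enough in terms of $M$, this is at most $(3/2)^{n/6}$ for large $n$. With at least $n/3$ sites, each label vector has conditional probability at most $(2/3)^{n/3}$. This proves the claim.

Now return to the bandit. If $N_t\le\varepsilon t$, the history of action 1 is $\{(x_s,r_{s,1})\}_{s\le t}$ with at most $\varepsilon t$ deletions. For each fixed deletion set this is an i.i.d. sample, of size at least $t/2$ when $\varepsilon\le1/2$. For small $\varepsilon$, the union bound of Section B applies. Almost surely, for large $t$ with $N_t\le\varepsilon t$, the next tree has at least $\delta t/2$ sites in 0-leaves with conditional probability at least $1/2$.

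By Lemma 5 and the lower bound on the density, these leaves eventually have mass bounded away from zero. This gives (2), and the last step of Section B completes the proof. ∎

## E Proof of Auxiliary Lemmas

### Proof of Lemma 1

Fix a fold with at most $n$ training sites, and let $C_j$ be the Voronoi cell of site $j$ among them. A pruned tree that misclassifies $F$ differs in class from the unpruned tree exactly on $\bigcup_{j\in F}C_j$. Given the training sample, the mean of $V(e_v(\mu)-e_v(0))$ is therefore $|F|+\omega I(F)$, where

$$I(F)=n(1-\rho)\sum_{j\in F}\int_{C_j}\big(2Q(Y=y_j\mid x)-1\big)\,Q(dx).$$

The difference $e_v(\mu)-e_v(0)$ is a signed sum of Poisson and compound Poisson counts. Its centered log moment generating function is $O(nu^2)$ for $|u|\le1$. By Chernoff's bound, w.o.p. $V(e_v(\mu)-e_v(0))$ is within $\varepsilon n/2$ of its mean for all of the at most $n$ sets $F$.

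It remains to compare $I(F)$ with $\sum_{j\in F}(2\pi_j-1)$. Let there be $J$ blocks, and rescale each linearly so that its sites have unit intensity. Generate block $b$ from i.i.d. unit exponential gaps $E_{b,1},E_{b,2},\dots$ and an independent sequence of labels and weights. Let $m_b$ be its number of sites.

Each interior gap is shared equally by the two adjacent cells. The rest of the block has length at most $E_{b,1}+E_{b,m_b+1}$. Hence

$$\Big|I(F)-\sum_{(b,i)\in F}(2\pi_{b,i}-1)\frac{E_{b,i}+E_{b,i+1}}2\Big|\le2\sum_b\big(E_{b,1}+E_{b,m_b+1}\big). \tag{4}$$

The sets $F$ depend only on the ordered sequence of labels and weights. Fix a vector $(m_b)$ with sum at most $n$, and define these sets from the first $m_b$ labels and weights of each block. They are then independent of the exponentials.

The sum on the left of (4) combines at most $n+J$ exponentials, with coefficients in $[-1,1]$. For any $\varepsilon'>0$, it is w.o.p. within $\varepsilon'n$ of its mean $\sum_{j\in F}(2\pi_j-1)$. The right side of (4) is at most $\varepsilon'n$ w.o.p. In both bounds the exponential rate is independent of $J$.

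Take $\varepsilon'=\varepsilon/(4\omega)$. A union bound over the at most $(n+1)^J$ vectors, the sets $F$ and the folds finishes the proof. ∎

### Two facts about one-dimensional trees

All means below are weighted means of labels.

**Lemma 6.** *The two sides of the chosen cut in an impure node have different means $\bar y_-<\bar y_+$. Put $\tau=(\bar y_-+\bar y_+)/2$. Any set of consecutive sites of the node adjoining the cut has mean at least $\tau$ if it is on the high side, and at most $\tau$ if it is on the low side. In particular, the cut separates a 1 on the high side from a 0 on the low side.*

*Proof.* For binary labels, the Gini criterion minimizes the squared error of a two-level fit. Let the node have weight $N$ and mean $\bar y$. Cutting off an initial part of weight $z$ and mean $y'$ reduces the squared error by

$$z(y'-\bar y)^2\,\frac N{N-z}. \tag{5}$$

This is positive for the cut after the first site, so the best cut has $\bar y_-\ne\bar y_+$.

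Move an adjoining set of weight $w$ and mean $y'$ from the high side to the low side, keeping both levels fixed. The squared error changes by $2w(\bar y_+-\bar y_-)(y'-\tau)$, which optimality forces to be nonnegative. If the set is the whole side, the claim is immediate. The low side is symmetric. The last assertion follows from $0<\tau<1$. ∎

Second, fix any finite pattern of labels and positive weights. W.o.p. it has at least $cn$ disjoint occurrences among consecutive sites, with $c$ depending only on the pattern, $V$ and $\eta$. Indeed, the blocks with $\eta\le p\le1-\eta$ contain at least $\eta n/3$ sites w.o.p. Divide each of them into consecutive groups of the pattern's length. The groups match the pattern independently, with probability bounded below.

### Proof of Lemma 2

Consider five consecutive sites with

$$\text{labels }(1,0,1,0,1)\qquad\text{and weights }(13,7,1,7,13).$$

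We claim that the middle three form a node of the grown tree, whatever the rest of the sample is.

Let $\mathcal N$ be the smallest node containing these three, with weight $N$ and mean $\bar y$. It is impure, so its cut falls among them. By symmetry, assume that it falls between sites 2 and 3. By Lemma 6, the right side is the high side. Sites 3 and 4 have mean $1/8$, so

$$\tau\le1/8,\qquad\bar y\le\bar y_+\le2\tau\le1/4.$$

Sites 1 and 2 have mean $13/20>\tau$, so $\mathcal N$ does not contain site 1. The cut therefore splits off site 2 alone, and by (5) its gain is at most $\frac7{16}\cdot\frac N{N-7}$.

Suppose that $\mathcal N$ contains site 5. Sites 2 to 5 have weight 28 and mean $1/2$. Since $\bar y\le1/4$, the node has further sites. The cut after site 5 then has gain at least $\frac{28}{16}\cdot\frac N{N-28}$, contradicting optimality. This proves the claim.

The node $\mathcal N$ has misclassified weight 1 as a leaf, 1 after one cut, and 0 after two cuts. For $\mu\ge1/2$, the smallest optimal subtree therefore does not cut it. So $\mathcal N$ lies within one leaf and contains a misclassified site. W.o.p. the pattern has at least $c_1n$ disjoint occurrences. ∎

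### Proof of Lemma 3

Consider an impure leaf of $\theta(\lambda)$ with $k$ maximal runs of equal labels and $h$ misclassified sites. By Lemma 6, the grown tree has exactly $k$ leaves below it. Optimality and the inequality $k-1\le2h$ give

$$\text{misclassified weight of the leaf}\le\lambda(k-1)\le2\lambda h. \tag{6}$$

Since weights are at least 1, this is impossible for $\lambda<1/2$. This proves the first assertion.

Now let $2\lambda\le1.55$. List the sites of each label from left to right. A *segment* is a set of consecutive entries in one of these two lists. It is *light* if its average weight is at most $1.55$. A site is *safe* if it lies in no light segment.

By (6), the misclassified sites of a leaf form a light segment, so safe sites are classified correctly. If three consecutive sites have labels $1,0,1$ and are all safe, the middle one is therefore a 0-leaf by itself.

Condition on the labels. W.o.p. there are at most $n$ sites and at least $cn$ disjoint triples with labels $1,0,1$. The weights are i.i.d. with mean $1/(1-e^{-1})>1.58$.

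A site is safe if its weight is at least 2 and the partial sums of $w-1.55$ stay nonnegative in both directions along its list. These walks have positive drift, so each site is safe with probability at least an absolute constant $\sigma>0$. Safety is increasing in the weights. By Harris's inequality, each triple is entirely safe with probability at least $\sigma^3$.

To obtain concentration, we treat short and long segments separately. Fix $\ell\ge4$, and count the triples that meet no light segment of length at most $\ell$. The mean count is at least $\sigma^3cn$, and changing one weight changes it by at most $2\ell$. By McDiarmid's inequality it is at least $\sigma^3cn/2$ w.o.p.

Suppose that the light segments longer than $\ell$ cover at least $\sigma^3cn/4$ sites. A minimal subcover splits into two families of pairwise disjoint segments. One family covers at least $\sigma^3cn/8$ sites, whose average weight is at most $1.55$.

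For a fixed family this has probability at most $e^{-c'n}$, where $c'>0$ does not depend on $\ell$. Each family is determined by its at most $2n/\ell$ endpoints, so there are at most $e^{H(2/\ell)n}$ families. Choose $\ell$ with $H(2/\ell)<c'/2$.

Thus, w.o.p., at least $\sigma^3cn/4$ triples are entirely safe. Triples with labels $0,1,0$ give the 1-leaves in the same way. ∎

### Proof of Lemma 4

Let $f$ be the density of $P$, let $\nu=P(\cdot\cap A)$, and put $u=\alpha/20$. Call $x_i$ *thin* if $x_i\in A$ and its cell has $\nu$-mass below $u/t$.

For $P$-almost every $x\in A$ we have $f(x)>0$. By Lebesgue's differentiation theorem, both $P$ and $\nu$ also give $[x-h,x+h]$ mass $(2+o(1))hf(x)$ as $h\to0$.

Condition on $x_1=x$, and take $h=u/(tf(x))$. Another point lies within $2h$ of $x$ with probability at most $4u+o(1)$. Otherwise the cell contains $[x-h,x+h]$, so $x_1$ is not thin for large $t$. By Fatou's lemma, the expected number of thin points is at most $\alpha t/4$ for large $t$.

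Moving one point changes at most five cells. By McDiarmid's inequality there are at most $\alpha t/2$ thin points, except with exponentially small probability. Any $\alpha t$ cells with centers in $A$ then have total $\nu$-mass at least $\alpha u/2$. ∎

### Proof of Lemma 5

Each face of a leaf that is interior to the cube comes from the cut of an ancestor. Its *witness* is the site of that ancestor nearest to the cut on the far side. Move every such face out to the coordinate of its witness, and call the result the *outer box*.

Cuts are midpoints, so every site of the leaf is at least as far from a face as its witness is. Each side length therefore at most doubles. The outer box has at most $2^M$ times the volume of the leaf.

Suppose that a tree on an index set $S$ has leaves of total volume below $v_0$ containing at least $\alpha t$ sites. Form a graph on these sites, joining two if either is a witness for the other's leaf. Its average degree is at most $4M$. By Turán's theorem it has an independent set $G$ with $|G|\ge\alpha t/(4M+1)$.

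Record the following data:

- the index sets $S$ and $G$;
- the shape of the tree and the coordinate of each cut;
- the number of sites of $S\setminus G$ in each leaf;
- which leaves meet $G$.

There are at most $3^t\cdot4^tM^t\cdot4^t\cdot2^t=(96M)^t$ possible records.

Given the record and the positions of $S\setminus G$, recursive sorting recovers which of these sites belong to each node. For each leaf that meets $G$, define a box in the cube as follows. Replace each ancestor's cut by the coordinate of that ancestor's nearest site of $S\setminus G$ on the far side. Omit the constraint if there is no such site.

This box contains the leaf. It is also contained in the outer box, because none of the leaf's witnesses is in $G$. The union of these boxes thus contains all points of $G$ and has volume at most $2^Mv_0$.

For a fixed record, this union is determined by points independent of those in $G$. The probability of our supposition is therefore at most

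$$(96M)^t\,\big(2^MBv_0\big)^{\alpha t/(4M+1)},$$

provided $2^MBv_0\le1$. For small enough $v_0$ this is at most $e^{-t}$. ∎
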